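# SELECTING TOOLS FOR NONROUND HOLES: A MIN-MAX THEOREM WITH BOUNDED REDESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** For round holes, the smallest number of tools that punches every hole equals the largest number of holes no two of which can share a tool. When each hole has a length and a width with separate tolerances, the equality fails and tool selection is NP-hard. This paper shows that a fixed amount of redesign repairs both defects, provided that any available length can be combined with any available width. First, we give a polynomial-time algorithm whose tools punch every hole within nine times its tolerances and are no more numerous than the lower bound for the original tolerances. Holes may demand several tools each. Second, if distinct positive tolerances in each dimension differ by a factor of at least ρ ≥ 2, the multiple falls to (3ρ − 1)/(ρ − 1), and no smaller multiple makes the min-max relation true. Third, unless P = NP, no constant multiple allows a polynomial-time algorithm to match the original optimum if there is a third dimension, an arbitrary list of stock tools, or the objective of punching as many holes as possible with a limited rack.

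---

A punch press holds a limited number of tools, and one tool can serve several holes if it lies within all of their tolerances. Daskin, Jones and Lowe (1990) modeled this situation for round holes, whose tolerances are intervals on a line. Their Theorem 2 rests on a min-max relation: the algorithm stops with p tools and with p holes no two of which can share a tool. They also studied redesign, measuring it by, among other things, a common multiple applied to all tolerances. The first problem they left open was the nonround hole, which has more than one dimension and no natural ordering.

A hole with a length and a width corresponds to an axis-parallel rectangle of acceptable tools, so the problem becomes one of piercing rectangles by points. This is NP-hard (Fowler, Paterson and Tanimoto 1981), and five rectangles meeting in a cycle violate the min-max relation. The usual response is to buy extra tools. Aronov, Ezra and Sharir (2010) obtain an approximation factor of order log log of the optimum. Two recent preprints (arXiv:2612.25000 and arXiv:2612.31996) obtain constant factors; the first bounds the piercing number by less than 1.6 × 10¹¹ times the packing number.

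When the rack is full, however, extra tools are not available, and the question is how much redesign is needed. If every tolerance region is a ball in one common metric, this is the priority center problem. It has constant-factor algorithms (Plesník 1987; Hochbaum and Shmoys 1986; Bajpai et al. 2021), which give precedence to the tighter of two tolerances. With two dimensions, one hole may be far tighter in length and another far tighter in width, and the guarantee of this approach deteriorates with the spread of aspect ratios. We know of no earlier guarantee independent of the data.

We prove that **a constant multiple of the tolerances removes the entire gap between piercing and packing**. Geometrically, if a finite family of axis-parallel rectangles has no p + 1 disjoint members, then p points pierce all the rectangles after each is enlarged ninefold about its center. The theorem holds with arbitrary integer weights. It therefore also finds rectangles of at least the optimal packing weight that become disjoint when shrunk ninefold. Adamaszek, Chalermsook and Wiese (2015) introduced this shrinking model; they need only slight shrinking but lose an ε fraction of the weight.

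Several ingredients are borrowed. Crossing rectangles have long been known to form a partial order (Asplund and Grünbaum 1960). Bajpai et al. group radii into geometric classes and serve a path of touching balls from one center. Their problem has one radius per client and allows outliers, and the constants 9 and (3ρ − 1)/(ρ − 1) arise there from the same geometric series as here. Our residual demands follow the local-ratio idea of Bar-Yehuda and Even (1985). The new steps are to make one path serve two dimensions in opposite directions, to compute residual demands from antichains, and to construct matching lower bounds.

The paper is organized as follows. Section 1 states the model. Section 2 describes the structure that replaces the ordering of round holes. Section 3 gives the algorithm and the min-max theorem. Section 4 proves lower bounds on the multiple. Section 5 treats tool costs and the out-sourcing of whole parts. Section 6 identifies three extensions for which no constant multiple suffices.

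## 1. PROBLEM STATEMENT AND MODEL

Each hole has two *features*, which we call length and width. Feature t takes values in a metric space with distance δ_t and has a *catalog* F_t of available values. A *tool* is any pair (f, g) in F₁ × F₂. A catalog is either a finite list or the whole real line. If both catalogs are the real line, we speak of *custom tools*.

There are m holes. Hole i has nominal values (p_i, q_i) and tolerances a_i, b_i ≥ 0. Tool (f, g) *covers hole i at multiple s* if

$$\delta_1(p_i,f)\le s\,a_i \quad\text{and}\quad \delta_2(q_i,g)\le s\,b_i .$$

When no multiple is mentioned, s = 1. We assume that every hole is covered by some tool. With custom tools, a hole is a closed rectangle, possibly degenerate, and applying the multiple s enlarges it about its center. If all tools have a common tolerance of their own, we first subtract it from each hole interval.

Hole i also has a nonnegative integer *demand* w_i. This is the number of tools, counting copies, that must cover it. The basic problem has all demands equal to one. We write w(I) for the sum of w_i over a set I, and likewise for other vectors.

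Let τ(s) be the least number of tools that meets all demands at multiple s. Two holes are *compatible* if some tool covers both. A *packing* is a set of pairwise incompatible holes. Let ν be the maximum of w(I) over packings I. A tool covers at most one member of a packing, so ν ≤ τ(1).

For ρ > 1, an instance is *ρ-graded* if, within each feature, any two distinct positive tolerances differ by a factor of at least ρ. Throughout the paper,

$$\kappa=\begin{cases}9 & \text{for arbitrary tolerances,}\\[2pt] (3\rho-1)/(\rho-1) & \text{for }\rho\text{-graded tolerances.}\end{cases}$$

Either value may be used when both apply. For example, κ = 5 when all tolerances are powers of two. Our goal is the inequality τ(κ) ≤ ν.

## 2. GRADES, PATHS AND ANTICHAINS

We first assign *grades* (α_i, β_i) to each hole. In the graded case they are simply (a_i, b_i). In the arbitrary case, we round each positive tolerance up to the nearest integer power of two, leave zeros unchanged, and put ρ = 2. Then a_i ≤ α_i ≤ 2a_i and b_i ≤ β_i ≤ 2b_i.

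Index the holes so that the pairs (α_i, β_i) are lexicographically nondecreasing. Suppose that h < i and that holes h and i are compatible. There are two possibilities.

- If β_h ≤ β_i, then both grades of h are at most those of i. We say that h *supports* i, and let D(i) be the set of holes that support i.
- If β_h > β_i, then the ordering forces α_h < α_i. We draw an *arc* from i to h.

Let G be the directed graph formed by these arcs. Along any directed path, α strictly decreases and β strictly increases, so G is acyclic. A single hole counts as a path. An *antichain* is a set of holes no two of which lie on a common path.

**Lemma 1.** *No path contains both a hole i and a member of D(i).*

**Proof.** Of two holes on a path, each has one grade strictly larger than the corresponding grade of the other. A member of D(i) has no grade larger than the corresponding grade of i. ∎

Let h₁, …, h_k be a path. A *tool of the path* is a pair (f, g) in F₁ × F₂ with

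$$\delta_1(p_{h_k},f)\le a_{h_k},\qquad \delta_2(q_{h_1},g)\le b_{h_1}.$$

Thus, the length comes from the last hole and the width from the first. Such a tool exists because every hole is coverable and the catalogs combine freely.

**Lemma 2.** *If a path meets {i} ∪ D(i), then every tool of the path covers hole i at multiple κ.*

**Proof.** Let h_t belong to {i} ∪ D(i). The nominal lengths of two compatible holes differ by at most the sum of their length tolerances. Apply the triangle inequality along i, h_t, …, h_k and then to f. This gives

$$\delta_1(p_i,f)\le a_i+2\,(a_{h_t}+\dots+a_{h_k}).$$

The grade α of h_t is at most α_i, and each later grade on the path is at most 1/ρ times its predecessor. Hence

$$\delta_1(p_i,f)\le a_i+\frac{2\rho}{\rho-1}\,\alpha_i .$$

In the graded case the right side equals κa_i. In the arbitrary case it is a_i + 4α_i ≤ 9a_i. The bound for the width follows in the same way from the sequence i, h_t, h_{t−1}, …, h₁, along which the grades β decrease geometrically after h_t. ∎

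We will use the following weighted form of Dilworth's theorem (Dilworth 1950; see Schrijver 2003, Chapter 14).

*Let r be a nonnegative integer vector on the vertices of an acyclic directed graph. The least number of paths, repetitions allowed, such that every vertex i lies on at least r_i of them equals the maximum of r(S) over antichains S. An optimal antichain and an optimal list of paths with multiplicities can be found in polynomial time by a network flow computation.*

By setting r to zero outside a given set, we can also find a heaviest antichain of G within that set.

## 3. A POLYNOMIAL-TIME ALGORITHM

The algorithm consists of three procedures. RESIDUAL reduces the demand of each hole by an amount that its supporters are certain to supply. That amount is the weight of an antichain rather than a sum over all supporters, because several supporters may lie on one path and share one tool. PATH TOOLS then selects the tools, and CERTIFICATE constructs a packing.

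**RESIDUAL**

```
FOR i = 1 TO m DO
    S_i ⇐ an antichain of G within D(i) that maximizes r(S_i)
    r_i ⇐ max{0, w_i − r(S_i)}
```

All members of D(i) precede i, so their residual demands are known when they are needed.

**PATH TOOLS**

```
Find an antichain S and K = r(S) paths such that
    every hole i lies on at least r_i of the paths
Select one tool of each path, counting repetitions
```

**CERTIFICATE**

```
Delete from S every hole i with r_i = 0
I ⇐ ∅
DO WHILE S is not empty
    i ⇐ the largest index in S
    Add i to I
    Delete i and all members of D(i) from S
```

**Lemma 3.** *The K selected tools meet all demands at multiple κ.*

**Proof.** Fix a hole i. The set S_i is an antichain, and by Lemma 1 so is S_i ∪ {i}. Each path therefore contains at most one member of this set. It follows that at least r_i + r(S_i) ≥ w_i of the K paths meet it. By Lemma 2, the tool of each such path covers hole i at multiple κ. ∎

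**Lemma 4.** *The set I is a packing, and w(I) ≥ K.*

**Proof.** Suppose that h < i are compatible members of I. Both belong to the original antichain, so no arc joins them. Hence h lies in D(i). But then h was deleted when i was chosen, a contradiction.

Now consider the iteration that chooses i. The holes deleted along with i form an antichain within D(i), so their residual demands sum to at most r(S_i). Since r_i > 0, we have w_i = r_i + r(S_i). Thus, w_i is at least the total residual demand deleted in that iteration. The total deleted over all iterations is K. ∎

These two lemmas give the main result.

**Theorem 1.** *For holes with two features, freely combinable catalogs and arbitrary nonnegative integer demands,*

$$\tau(\kappa)\le\nu\le\tau(1).$$

*A polynomial-time algorithm finds K tools that meet all demands at multiple κ, together with a packing I such that w(I) ≥ K. Here κ = 9 in general, and κ = (3ρ − 1)/(ρ − 1) for ρ-graded instances.*

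**Proof.** Lemmas 3 and 4 give τ(κ) ≤ K ≤ w(I) ≤ ν. Constructing G requires a compatibility test for each pair of holes, and the procedures require m + 1 flow computations. ∎

Theorem 1 answers the redesign question to within a constant factor. Suppose that the rack holds u tools, and let s* be the least multiple at which u tools can meet all demands. Assume that such a multiple exists.

**Corollary 1.** *With finite catalogs, or with custom tools, one can find in polynomial time at most u tools that meet all demands at multiple κs\*.*

**Proof.** With finite catalogs, s* is zero or one of the ratios δ₁(p_i, f)/a_i and δ₂(q_i, g)/b_i. With custom tools, rectangles have a common point whenever they meet pairwise. Hence s* is zero or one of the ratios |p_i − p_h|/(a_i + a_h) and |q_i − q_h|/(b_i + b_h). Ratios with zero denominator are omitted.

Try these candidates s in increasing order. For each, multiply all tolerances by s and, if every hole of positive demand is coverable, apply Theorem 1 to those holes. Stop as soon as K ≤ u. At s = s* we have K ≤ w(I) ≤ u, so the search stops no later than that. ∎

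We record three consequences for axis-parallel rectangles. For a rectangle R, let sR denote its image under scaling by s about its center.

**Corollary 2.**

*(a) Given rectangles with nonnegative integer weights, one can find in polynomial time a subfamily I whose weight is at least that of every disjoint subfamily and for which the rectangles (1/9)R, R ∈ I, are disjoint.*

*(b) Let μ be a finitely supported measure on the plane with total mass M. There is a multiset of at most ⌊M⌋ points that has at least ⌊μ(R)⌋ points in 9R for every rectangle R.*

*(c) If no point lies in more than t of the rectangles 9R, then the rectangles R can be partitioned into t families, each pairwise disjoint.*

**Proof.** (a) Apply Theorem 1 to the rectangles (1/9)R, with the weights as demands. The K points meet all demands in the original rectangles. Every disjoint subfamily therefore has weight at most K ≤ w(I).

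(b) If R′ ⊆ R, then 9R′ ⊆ 9R. It thus suffices to consider the finitely many bounding boxes of subsets of the support. Give each the demand ⌊μ(R)⌋. Every packing has weight at most ⌊M⌋, and Theorem 1 applies.

(c) We adapt the argument for perfectly ordered graphs (Chvátal 1984). Take the holes in decreasing order of index, giving each the least positive color not yet used on a compatible hole. Suppose that some hole receives color k, and call it the *anchor*.

For j = k − 1, …, 1 in turn, the current anchor h has color greater than j. It is therefore compatible with a hole i > h of color j. If h supports i, keep the anchor. Otherwise there is an arc from i to h, and i becomes the anchor.

The anchors, in reverse order, form a path. This path meets {i} ∪ D(i) for each of the k holes i encountered. By Lemma 2, one point lies in all k enlarged rectangles, so k ≤ t. ∎

## 4. LOWER BOUNDS ON THE MULTIPLE

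The geometric series in Lemma 2 is unavoidable, even for rectangles in the plane.

**Theorem 2.** *Let ρ ≥ 2 and 1 ≤ s < (3ρ − 1)/(ρ − 1). There is a ρ-graded instance with custom tools and unit demands for which τ(s) > ν.*

**Proof.** Since ρ ≥ 2, we have s < 5 and s < 1 + 2ρ. Put

$$z_0=0,\qquad z_j=z_{j-1}+2\rho^{1-j}\quad(j\ge1).$$

As j grows, 1 + z_j tends to (3ρ − 1)/(ρ − 1). Choose L ≥ 2 with s < 1 + z_L. Let U_j = [z_{j−1}, z_j] for 1 ≤ j ≤ L, and let U_{L+1} = {z_L}. Let B > 5 be a power of ρ, and put Y_j = [−B^j, B^j].

*The instance.* For 1 ≤ j ≤ L + 1, the *regular holes of level j* are the rectangles X × Y_j, where X is one of

$$U_j,\qquad -U_j,\qquad \{z_i\}\ \text{or}\ \{-z_i\}\quad(0\le i\le j-3).$$

Put n₁ = 1, n₂ = 2 and n_j = 2j − 3 for j ≥ 3. For j ≥ 2 there are exactly n_j regular holes of level j.

For each j ≥ 2, add n_j − n_{j−1} *fillers of level j*. There are one or two of these. They are horizontal segments over [−ρ², ρ²], the first at height B^j and the second at height −B^j. Every tolerance is zero or a power of ρ. Let N = n_{L+1}.

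*Every packing has at most N members.* There are only N − 1 fillers, so consider a packing that contains a regular hole. Let h be the highest level of such a hole. Since z_L < 4 ≤ ρ², this hole meets every filler of level at most h. The packing thus contains at most N − n_h fillers.

Its regular holes all meet the line y = 0, so their intervals X are disjoint. The intervals of levels at most h can be pierced by n_h points. For h = 1 use the point 0. For h ≥ 2 use ±z_{h−1} together with ±z_i for 0 ≤ i ≤ h − 3. The packing therefore has at most n_h regular holes, and ν ≤ N.

*No N tools suffice at multiple s.* Suppose that they do. The fillers of levels above j lie at distinct heights outside sY_j, and each requires its own tool. Hence at most n_j tools have their second coordinate in sY_j.

For 2 ≤ j ≤ L, the left end of sU_j is

$$z_{j-1}-(s-1)\rho^{1-j}>z_{j-1}-2\rho^{2-j}=z_{j-2}.$$

Consequently,

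$$sU_j\subset(z_{j-2},\infty)\qquad(2\le j\le L+1),\tag{1}$$

the case j = L + 1 being immediate. The n_j regular holes of any level j ≥ 2 thus remain disjoint after enlargement, and they require n_j distinct tools. It follows that *every* tool with second coordinate in sY_j covers a regular hole of level j at multiple s.

At most one tool has second coordinate in sY₁. This tool must cover both holes of level 1. By the preceding paragraph, it also covers a regular hole of every higher level. Let x be its first coordinate, and assume by symmetry that x ≥ 0.

Level L + 1 forces x = z_L or x = z_i for some i ≤ L − 2. In the second case the tool covers no regular hole of level i + 2. Indeed, (1) excludes the two intervals of that level, and its single points have indices below i. Hence x = z_L. But −U₁ has center −1 and tolerance 1, so covering it requires s ≥ 1 + z_L, a contradiction. ∎

Theorems 1 and 2 determine the best multiple exactly for every ρ ≥ 2. For arbitrary tolerances, the best multiple lies between 5 and 9.

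Theorem 2 limits what the packing bound can certify. We next limit all efficient algorithms. For squares of equal size the threshold is 2 (Feder and Greene 1988), and independent tolerances raise it to at least 3. The reduction uses cycles for variables and long segments for clauses, a device familiar from geometric hitting problems (see Fekete et al. 2018).

**Theorem 3.** *Fix a rational ρ > 1 and a multiple 1 ≤ s < 3. For ρ-graded instances with custom tools and unit demands, it is NP-hard to distinguish τ(1) ≤ u from τ(s) > u.*

**Proof.** Take a 3-SAT formula with ℓ clauses, in which no variable appears twice in a clause. Put N = 2ℓ + 1. Choose powers of ρ satisfying λ ≥ 2 and Λ > 3λ + 4N + 2. For each variable, form the segments

$$\begin{aligned}
V_t&=\{2t\}\times[4t-\lambda,\,4t+\lambda] &&(1\le t\le N),\\
H_t&=[2t,\,2t+2]\times\{4t+2\} &&(0\le t\le N),\\
V_0&=\{0\}\times[-\Lambda,\Lambda],\qquad V_{N+1}=\{2N+2\}\times[-\Lambda,\Lambda],\\
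H_{N+1}&=[-\Lambda,\Lambda]\times\{-\Lambda\}.
\end{aligned}$$

They meet in the cyclic order V₀, H₀, V₁, …, V_{N+1}, H_{N+1}. To *split* V_t, for 1 ≤ t ≤ N, is to replace it by {2t} × [4t − 2, 4t] and {2t} × [4t, 4t + 2]. Number the contacts between consecutive segments around the cycle, starting from V₀ ∩ H₀.

Process the clauses j = 1, …, ℓ in order. If the variable occurs in clause j, split V_{2j}. Also split V_{2j−1} if necessary, so that the contact between the halves of V_{2j} has an odd number exactly when the literal is positive. Finally, split V_N if necessary to make the cycle even.

Translate the cycles of different variables horizontally so that they are 7Λ apart. For clause j, add a horizontal segment at height 8j that spans all the cycles and whose half-length is a power of ρ. Let u be half the total number of cycle segments.

Suppose that the formula is satisfiable. Place tools at the odd contacts of true variables and at the even contacts of false variables. These u tools cover every hole.

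Conversely, enlarge all holes by s. The enlarged H_t, for t ≤ N, reaches only the vertical lines x = 2t and x = 2t + 2. The enlarged lower half of V_t stays below height 4t + 2, and the enlarged upper half stays above 4t − 2. None of V₁, …, V_N reaches height −Λ. Thus, only consecutive segments of a cycle meet, and no tool covers three cycle segments.

If u tools suffice, each covers exactly two cycle segments and no segment is covered twice. Each cycle therefore uses all its odd contacts or all its even contacts, which defines a truth assignment. No horizontal cycle segment lies at height 8j. The tool on clause j must therefore cover the two halves of some V_t. Its height lies strictly between 4t − 2 and 4t + 2, so t = 2j. By construction, the corresponding literal satisfies clause j. ∎

For ρ-graded instances, the best polynomial-time approximation factor for s* is consequently between 3 and 3 + 2/(ρ − 1), unless P = NP.

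**Observation 1.** Zero tolerances in these constructions are only a convenience. Disjoint compact rectangles remain disjoint under sufficiently small thickening, so each zero can be replaced by a sufficiently small power of ρ.

## 5. TOOL COSTS AND WHOLE PARTS

In this section, demands are one and catalogs are finite. Tool (f, g) costs c₁(f) + c₂(g), where c₁ and c₂ are nonnegative. This allows, for example, a surcharge for each nonstandard dimension. Let A be the hole-tool covering matrix at the original tolerances, c the vector of tool costs, and **1** a vector of ones.

**Theorem 4.** *Let u be an integer, and suppose that x ≥ 0 satisfies Ax ≥ **1** and **1**ᵗx ≤ u. One can find in polynomial time at most u tools, of total cost at most cᵗx, that cover every hole at multiple κ.*

**Proof.** Run RESIDUAL, and call a hole *essential* if r_i = 1. A hole is essential exactly when no essential hole supports it. Any two compatible essential holes are therefore joined by an arc. In particular, the essential holes covered by any one tool form a path, unless there are none.

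Consider flows along paths of essential holes, with total value at most u and with at least one unit passing through each essential hole. Starting a path at h costs the least c₂(g) among widths within the tolerance of h. Ending it at h costs the least c₁(f) among lengths within the tolerance of h.

Sending x_j units along the path of each tool j gives a feasible flow of cost at most cᵗx. The bounds are integral, so an integral minimum cost flow exists and costs no more. Decompose it into paths, and select the cheapest tool of each. Every hole is essential or has an essential supporter, so Lemma 2 completes the proof. ∎

Daskin, Jones and Lowe also asked for models in which the unit of production is a part. Suppose that each part is a set of holes and must either have all its holes covered or be out-sourced at a given nonnegative penalty. Standard threshold rounding (see Williamson and Shmoys 2011, Section 5.7) now extends to two features.

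**Corollary 3.** *Suppose that the rack limit is omitted. One can find in polynomial time a plan, feasible at multiple κ, whose tooling and out-sourcing cost is at most e/(e − 1) times the optimum for the original tolerances.*

**Proof.** Solve the linear relaxation, whose constraints are (Ax)_i + z_k ≥ 1 for each hole i of each part k. Let γ = 1 − 1/e, and choose θ uniformly from [0, γ]. Out-source the parts with z_k > θ.

The vector x/(1 − θ) fractionally covers the holes of the remaining parts. Apply Theorem 4 to these holes with a sufficiently large u. The expected tooling cost is at most

$$\frac{c^tx}{\gamma}\int_0^\gamma\frac{d\theta}{1-\theta}=\frac{c^tx}{\gamma}.$$

Part k is out-sourced with probability at most z_k/γ, so the expected total cost is at most 1/γ times the relaxed optimum. To obtain a deterministic algorithm, try each of the distinct out-sourcing sets and solve its minimum cost flow problem. ∎

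## 6. WHERE REDESIGN STOPS HELPING

Theorem 1 assumes two features, catalogs that combine freely, and a requirement that all demands be met. None of these assumptions can simply be dropped.

**Theorem 5.** *Fix any s ≥ 1. For each of the following tasks, it is NP-hard to distinguish instances in which u tools accomplish the task at multiple 1 from instances in which u tools cannot accomplish it even at multiple s:*

*(a) covering all holes with custom tools, when holes have three real features with separate tolerances;*

*(b) covering all holes with two real features, using tools from an arbitrary finite list of pairs;*

*(c) covering a prescribed number of holes with two real features, using custom tools.*

**Proof.** (a) It is NP-complete to decide whether the edges of a tripartite graph can be partitioned into triangles (Colbourn 1984). Represent the three vertex classes by integers on the three axes. For each edge, create a hole with zero tolerance in the two features given by its ends. Give it a tolerance in the third feature that spans all vertices.

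At any multiple s ≥ 1, a tool covers at most three holes, and it covers three exactly when its coordinates form a triangle. Take u to be one third of the number of edges, which we may assume is an integer.

(b) Take a 3-SAT formula and an integer M > 2s + 10. Represent clause j by the square [jM + 1, jM + 3]². Assign to its three literals the points (jM + t, jM + t), for t = 1, 2, 3.

A variable with k occurrences receives lengths X_t and widths Y_t, indexed modulo 2k. Its listed tools are the *true tools* (X_t, Y_t) and the *false tools* (X_{t+1}, Y_t). If its vth occurrence is positive, let (X_{2v}, Y_{2v}) be the point assigned to that literal. If the occurrence is negative, let (X_{2v+1}, Y_{2v}) be that point. Give all remaining lengths and widths distinct negative integer values. At multiple s, each clause square contains exactly the three listed tools assigned to its literals.

For each X_t, add a vertical segment spanning the whole construction. For each Y_t, add a similar horizontal segment. Let u be the number of horizontal segments, which equals the number of vertical segments.

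Each tool covers one segment of each kind, so u tools can cover all segments only by covering each exactly once. For each variable, this requires all its true tools or all its false tools. The clause squares are then covered exactly when the corresponding assignment satisfies the formula.

(c) Start with the instance in (b), allow custom tools, and add a hole of zero tolerance at each listed tool. Prescribe a number equal to u plus the number of original holes.

Any u tools cover at most u of the new holes. To reach the prescribed number, they must therefore all be listed tools and must cover every original hole. This is the task in (b). ∎

## 7. CONCLUSION

For holes with two freely combinable features, we have shown that a constant multiple of the tolerances restores the min-max relation that holds for round holes. The result allows arbitrary demands, is algorithmic, and approximates the redesign needed for a given rack within a constant factor. For tolerances graded by a factor of at least two, the multiple in the min-max relation is exactly optimal. The guarantees concern the worst case, and we have not tested the algorithm on production data.

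Two quantitative questions remain open. First, for arbitrary tolerances we have located the best multiple in Theorem 1 only between 5 and 9. Second, the best approximation factor for the redesign multiple lies between 3 and 9, unless P = NP. Theorem 2 shows that a guarantee below 5 cannot be certified by packings alone and would require a stronger lower bound, such as the linear relaxation.
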